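# Kernel smoothers with bootstrap local bandwidths: collapse onto the pilot and three exact rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local bandwidths are often chosen by minimizing a bootstrap mean squared error built from an oversmoothed pilot fit. We ask how accurate the resulting curve estimate is. We study the marginal local linear estimator, with a smooth polynomial kernel, in a Gaussian nested-error model on an interval with fixed cluster size and known variances. Independent data are a special case. The pilot is local linear with the recommended bandwidth of order $n^{-1/9}$, and the search runs up to a fixed bandwidth $H$. For a uniform design, a non-affine analytic regression function $m$ and all sufficiently small $H$, the integrated squared error has exact order $n^{-4/9}$, $n^{-5/9}$ or $n^{-7/9}$. It therefore never attains the order $n^{-4/5}$ of a single global bandwidth. The first rate, which is that of the pilot, holds unless $m^{(4)}$ is a constant multiple of $m''$. The last holds exactly when $m$ is an affine function plus a sine wave vanishing at both ends. The lower bounds extend to positive analytic design densities. If $m$ has four continuous derivatives, a local cubic pilot restores the rate $n^{-4/5}$.

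*AMS subject classifications:* 62G08, 62G09, 62G20

*Keywords:* Mixed effects models; Local linear estimation; Bootstrap; Bandwidth choice; Zero-bias bandwidth

## 1. Introduction

The bootstrap is an attractive way to choose a different bandwidth at each point of a regression curve; see [6,11]. One resamples around a pilot fit and minimizes the resulting estimate of the mean squared error (MSE). The pilot is deliberately oversmoothed, with a bandwidth of order $n^{-1/9}$, following [2,7]. González Manteiga et al. [5] carried this approach over to mixed effects models, where they obtained the bootstrap MSE in closed form. We consider the model of their simulations,

$$y_{ij}=m(x_{ij})+b_i+\varepsilon_{ij},\qquad j=1,\dots,N,\quad i=1,\dots,q,\quad n=Nq. \tag{1.1}$$

Their consistency result concerns the bootstrap MSE along deterministic bandwidths that tend to zero. The minimizer need not tend to zero, and their Table 3 suggests that it does not. For $m=\sin$ on $[-3,3]$, the optimal bandwidth at $-3\pi/4$ stays at the largest value searched while $n$ grows from 60 to 480. We therefore ask what error the estimator has once the selected bandwidths are inserted.

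The relevant phenomenon is known in density estimation. Hazelton [8] and Sain and Scott [15] showed that the pointwise bias may vanish at a bandwidth of constant order, which gives an MSE of order $n^{-1}$. Sain [14] found that this gain is lost when the bandwidth is estimated. Devroye and Lugosi [3] proved that every data-based variable bandwidth is far from the best one for some density. In regression, Armstrong and Kolesár [1] showed that the asymptotic pointwise bandwidth formula can fail where the curvature vanishes. These results concern particular points, least favorable densities, or comparison with an oracle. We know of no result giving the exact integrated rate of a bootstrap local selector over a fixed range of bandwidths.

We make three contributions, all under assumptions A1–A4 of Section 2.

First, we describe what the selector does at points that admit a zero-bias bandwidth. It selects such a bandwidth and reports an MSE of order $n^{-1}$. Under a nondegeneracy condition the true MSE is of order $n^{-4/9}$, because the estimator inherits the error of its pilot.

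Second, and mainly, we classify the analytic regression functions. For a uniform design and a sufficiently short but fixed search range, every non-affine $m$ has one of three exact rates, all slower than $n^{-4/5}$. The only functions that escape the slowest rate are the solutions of $m^{(4)}=\lambda m''$, and the test function of [5] is one of them. For arbitrary search ranges we treat this whole exceptional family and, with the quartic kernel, generic functions outside it.

Third, we show that for smooth $m$ the defect is removed by raising the degree of the pilot, with no change in its bandwidth or in the search range.

Section 2 introduces the estimator, the selector and the population bias. Section 3 gives the results and Section 4 concludes. The proofs are in the Appendix.

## 2. Marginal estimation with bootstrap bandwidths

### 2.1. The estimator and the selector

Let $\mathbf V=\sigma_e^2\mathbf I+\sigma_b^2\mathbf 1\mathbf 1^t$ be the covariance matrix of a cluster. Let $\mathbf X_i$ have rows $(1,x_{ij}-x)$, and let $\mathbf W_{ih}=\operatorname{diag}\{h^{-1}K((x_{ij}-x)/h)\}$. The estimator preferred in [5], which goes back to [10,12], is

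$$\hat m_h(x)=\mathbf e_1^t\Big(\sum_i\mathbf X_i^t\mathbf W_{ih}^{1/2}\mathbf V^{-1}\mathbf W_{ih}^{1/2}\mathbf X_i\Big)^{-1}\sum_i\mathbf X_i^t\mathbf W_{ih}^{1/2}\mathbf V^{-1}\mathbf W_{ih}^{1/2}\mathbf y_i=\sum_{i,j}w_{ij}(h,x)\,y_{ij}.$$

For $N=1$ or $\sigma_b=0$ it is the ordinary local linear estimator. Given the design, its bias and variance are

$$\operatorname{Bias}(h;x)=\sum_{i,j}w_{ij}m(x_{ij})-m(x),\qquad V_*(h;x)=\sum_i\mathbf w_i\mathbf V\mathbf w_i^t,$$

where $\mathbf w_i=(w_{i1},\dots,w_{iN})$. Put $\operatorname{MSE}=\operatorname{Bias}^2+V_*$. With pilot bandwidth $g$, the bootstrap version [5, (3.2)] is $\operatorname{MSE}_*=B_*^2+V_*$, where

$$B_*(h;x)=\sum_{i,j}w_{ij}(h,x)\,\hat m_g(x_{ij})-\hat m_g(x). \tag{2.1}$$

Let $h_b(x)$ and $h_{opt}(x)$ be measurable minimizers of $\operatorname{MSE}_*(\cdot\,;x)$ and $\operatorname{MSE}(\cdot\,;x)$ over $[a_n,H]$. The quantity of interest is

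$$\operatorname{ISE}=\int_0^1\{\hat m_{h_b(x)}(x)-m(x)\}^2dx .$$

The following assumptions are in force throughout.

- **A1.** $N\ge1$ is fixed and $q\to\infty$. The $x_{ij}$ have a continuous positive density $f$ on $[0,1]$, $b_i\sim N(0,\sigma_b^2)$ and $\varepsilon_{ij}\sim N(0,\sigma_e^2)$. All these variables are independent. The values $\sigma_e>0$ and $\sigma_b\ge0$ are known.
- **A2.** $m$ is twice continuously differentiable on $[0,1]$.
- **A3.** $K$ is an even, continuously differentiable probability density on $\mathbb R$. It equals a positive polynomial on $(-1,1)$ and vanishes elsewhere. The quartic kernel used in [5] is an example.
- **A4.** $H\in(0,1]$ is fixed and $a_n=n^{-1/5}/\log n$. The pilot bandwidth, which may depend on the data, satisfies $g\asymp_P n^{-1/9}$.

Here $U_n\asymp_P c_n$ means that $P(c_n/C\le U_n\le Cc_n)\to1$ for some constant $C$, and $\gtrsim_P$ denotes the lower bound alone. We write $\mu_j=\int u^jK(u)\,du$. As a benchmark, the global bandwidth $n^{-1/5}$ gives an integrated squared error $O_P(n^{-4/5})$.

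### 2.2. The bias at bandwidths of constant order

Since $h_b$ need not be small, the usual expansion of the bias is not enough. For $0<h\le1$ put $D=\{u\in[-1,1]:0\le x+hu\le1\}$ and $d\pi(u)=f(x+hu)\,du$ on $D$. Define

$$\langle\varphi,\psi\rangle=\int K\varphi\psi\,d\pi-\theta h\int\!\sqrt K\varphi\,d\pi\int\!\sqrt K\psi\,d\pi,\qquad \theta=\frac{(N-1)\sigma_b^2}{\sigma_e^2+(N-1)\sigma_b^2}<1 .$$

As $h\pi(D)\le1$, the Cauchy–Schwarz inequality gives $\langle\varphi,\varphi\rangle\ge(1-\theta)\int K\varphi^2d\pi$. Moreover, $D$ contains $[0,\frac12]$ or $[-\frac12,0]$. Hence, with $\mathbf U(u)=(1,u)^t$, the matrix $\mathbf G=\langle\mathbf U,\mathbf U^t\rangle$ and its inverse are bounded uniformly in $(h,x)$. The population smoother and its bias are

$$S_h\varphi(x)=\mathbf e_1^t\mathbf G^{-1}\langle\mathbf U,\varphi(x+h\,\cdot)\rangle=\int_DL_{h,x}(u)\varphi(x+hu)\,du,\qquad B_\varphi(h,x)=S_h\varphi(x)-\varphi(x).$$

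The equivalent kernel $L_{h,x}$ is uniformly bounded. The bias $B_\varphi$ is linear in $\varphi$ and vanishes for affine $\varphi$. For continuous $\varphi$ it is continuous on $(0,1]\times[0,1]$.

## 3. The error of the estimator with selected bandwidths

### 3.1. Collapse onto the pilot

The mechanism can be read from a rearrangement of (2.1):

$$\hat m_h(x)=\hat m_g(x)+B_*(h;x)+\sum_{i,j}w_{ij}(h,x)\{y_{ij}-\hat m_g(x_{ij})\}.$$

A large bandwidth at which $B_*$ vanishes looks ideal to the selector. Yet the estimate at that bandwidth is just the pilot plus a wide average of its residuals, and this average need not cancel the pilot's bias at $x$.

We call $x\in(0,1)$ a *collapse point* if $B_m(\cdot,x)$ takes both signs on $(0,H]$ and has no zero there in common with $B_{m''}(\cdot,x)$.

**Theorem 1.** *Let $x\in(0,1)$ and suppose that $B_m(\cdot,x)$ takes both signs on $(0,H]$. Then, uniformly in a neighborhood of $x$,*

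$$h_b\asymp_P h_{opt}\asymp_P1,\qquad \operatorname{MSE}_*(h_b;x)\asymp_P\operatorname{MSE}(h_{opt};x)\asymp_Pn^{-1},$$

$$\hat m_{h_b}(x)-m(x)=-\tfrac12\mu_2\,g^2B_{m''}(h_b,x)+o_P(g^2). \tag{3.1}$$

*If $x$ is a collapse point, then $\{\hat m_{h_b}(x)-m(x)\}^2\asymp_P\operatorname{MSE}(h_b;x)\asymp_Pn^{-4/9}$, again uniformly in a neighborhood.*

At a collapse point the bootstrap thus understates the MSE by a factor of order $n^{5/9}$. The coverage of every interval $\hat m_{h_b}(x)\pm C\operatorname{MSE}_*^{1/2}(h_b;x)$ tends to zero. If $B_m(\cdot,x)$ has a single zero, the proof shows that $h_b$ and $h_{opt}$ both converge to it. The selector is then consistent in the usual sense, $h_b/h_{opt}\to1$, while $\operatorname{MSE}(h_b;x)/\operatorname{MSE}(h_{opt};x)\to\infty$.

**Remark 1.** Collapse points are not confined to the boundary. Let $f$ be uniform and $m\in C^4$. Let $x_0\in(0,1)$ satisfy $m''(x_0)=0$ and $m'''(x_0)m^{(4)}(x_0)\ne0$. Near $x_0$ and for small $h$ the kernel $L_{h,x}$ is even. Hence, as $(h,x)\to(0,x_0)$,

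$$B_m(h,x_0)\sim h^4\mu_4m^{(4)}(x_0)/24,\qquad B_{m''}(h,x)\sim h^2\mu_2m^{(4)}(x_0)/2 .$$

Fix a small $H$. For $x$ near $x_0$, $B_{m''}(\cdot,x)$ has no zero in $(0,H]$, and $B_m(H,x)$ has the sign of $m^{(4)}(x_0)$. As $h\to0$, $B_m(h,x)$ takes the sign of $m''(x)$. All points close to $x_0$ on one side are therefore collapse points.

### 3.2. The integrated squared error

We call $m$ *exceptional* if $m^{(4)}=\lambda m''$ for some real $\lambda$. Up to an affine term, the exceptional functions are the cubic polynomials, the functions $A_1\cos\omega x+A_2\sin\omega x$, and the functions $A_1e^{\omega x}+A_2e^{-\omega x}$. For these $B_{m''}=\lambda B_m$, so the leading term in (3.1) disappears. Under the conditions of the next theorem, no other function avoids collapse. Put

$$\mathcal Z=\{h\in(0,H]:B_m(h,0)=0\}.$$

**Theorem 2.** *Let $m$ and $f$ be real analytic on $[0,1]$, with $m$ not affine. Then $\mathcal Z$ is finite, and it is empty for all sufficiently small $H$.*

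*(a) If $m$ is not exceptional and $B_{m''}(h,0)\ne0$ for all $h\in\mathcal Z$, then every sufficiently small $x>0$ is a collapse point and $\operatorname{ISE}\asymp_Pn^{-4/9}$.*

*(b) If $m''(0)\ne0$, then $\operatorname{ISE}\gtrsim_Pn^{-5/9}$, whatever the value of $H$.*

*(c) If $\mathcal Z$ is empty, then $\operatorname{ISE}\gtrsim_Pn^{-7/9}$.*

The same statements hold with the two end points interchanged. The condition on $\mathcal Z$ in (a) is void for small $H$. For any given $H$ it is generic in the following sense.

**Proposition 1.** *Let $f$ be uniform and $K$ quartic. Let $m$ be analytic and not a polynomial of degree at most three. For every $H\le1$, the function $m(x)+\alpha x^2$ satisfies the hypotheses of Theorem 2(a) for all but finitely many real $\alpha$.*

For exceptional functions the dominant error comes from the boundary bias of the pilot. Under a uniform design it can be determined for every $H$.

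**Theorem 3.** *Let $f$ be uniform and let $m$ be exceptional and not affine. For every $H\le1$, $\operatorname{ISE}\asymp_Pn^{-7/9}$ if $m''(0)=m''(1)=0$, and $\operatorname{ISE}\asymp_Pn^{-5/9}$ otherwise.*

The nonzero solutions of $v''=\lambda v$ with $v(0)=v(1)=0$ are multiples of $\sin(l\pi x)$. Theorems 2(a) and 3 therefore give the classification.

**Corollary 1.** *Let $f$ be uniform and let $m$ be analytic and not affine. There is $H_0>0$ such that, for every fixed $H\le H_0$,*

$$\operatorname{ISE}\asymp_P\begin{cases}n^{-7/9}&\text{if } m(x)-A\sin(l\pi x)\text{ is affine for some real }A\text{ and integer } l\ge1,\\ n^{-5/9}&\text{if } m\text{ is any other exceptional function},\\ n^{-4/9}&\text{if } m\text{ is not exceptional}.\end{cases}$$

In each case $n^{4/5}\operatorname{ISE}\to\infty$ in probability. All these statements also hold for $\int\operatorname{MSE}(h_b(x);x)\,dx$ in place of ISE.

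The sine on $[-3,3]$ used in [5] falls in the middle case. The boundary term responsible for that rate is proportional to the curvature at the end points, which is only $|\sin3|\approx0.14$. This example is thus an unusually favorable one for the method.

### 3.3. A pilot that restores the rate

The rule $g\asymp n^{-1/9}$ is designed to estimate $m''$ well. Over a fixed range of bandwidths, the pilot must also estimate $m$ itself well. Pilot fits of higher degree are a standard device, see [4], and here they suffice.

**Proposition 2.** *Let $m\in C^4[0,1]$, and replace $\hat m_g$ in (2.1) by the marginal local cubic estimator with the same bandwidth $g$. Then, for every $H\le1$,*

$$\sup_x\big\{\operatorname{MSE}^{1/2}(h_b(x);x)-\operatorname{MSE}^{1/2}(h_{opt}(x);x)\big\}=O_P\big(n^{-4/9}\sqrt{\log n}\big)$$

*and $\operatorname{ISE}=O_P(n^{-4/5})$.*

## 4. Conclusions

With an oversmoothed local linear pilot and a fixed search range, bootstrap local bandwidths are generically worse than a single global bandwidth by a power of $n$. The sine and the cubic polynomials, both popular in simulation studies, belong to the one family in which the leading error cancels. Our results support using a pilot of higher degree. They also give a reason for distrusting distant minima of an estimated MSE curve, as Ruppert [13] did by taking the first local minimum.

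The results are asymptotic and concern minimization over an interval. We make no claim about a coarse grid at the sample sizes of [5]. Growing clusters and estimated variances are not covered. For large $H$, we have not determined the exact rate of those non-exceptional functions that have no collapse point.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. Put

$$\delta_h=\{\log n/(nh)\}^{1/2},\qquad \epsilon_n=\delta_{a_n}=n^{-2/5}\log n,\qquad \Delta=S_gm-m .$$

Since $2/5>7/18$, we have $\epsilon_n=o(g^{7/2})$.

### A.1. Appendix A: reduction to the population bias

**Lemma 1.** *On events $E_n$ with $P(E_n)\to1$, the following hold for all $x\in[0,1]$ and $h\in[a_n,1]$.*

*(i) The weights are continuous in $(h,x)$, $\sum|w_{ij}|\le C$, and $c/(nh)\le V_*(h;x)\le C/(nh)$.*

*(ii) $|\hat m_h(x)-m(x)-B_m(h,x)|+|\operatorname{Bias}(h;x)-B_m(h,x)|\le C\delta_h$.*

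*(iii) $|B_*(h;x)-B_m(h,x)-B_\Delta(h,x)|\le C\epsilon_n$.*

**Proof.** The matrix $\mathbf V^{-1}$ is proportional to the matrix $\mathbf A$ with unit diagonal and off-diagonal entries $-\sigma_b^2/\{\sigma_e^2+(N-1)\sigma_b^2\}$. Put $u_{ij}=(x_{ij}-x)/h$ and $\mathbf a_i(\varphi)=(\sqrt{K(u_{ij})}\,\varphi(u_{ij}))_{j\le N}$, and define

$$\langle\varphi,\psi\rangle_n=(nh)^{-1}\sum_i\mathbf a_i(\varphi)^t\mathbf A\,\mathbf a_i(\psi).$$

Then $E\langle\varphi,\psi\rangle_n=\langle\varphi,\psi\rangle$. The sum $\sum w_{ij}\varphi(x_{ij})$ is given by the formula for $S_h\varphi(x)$ with $\langle\cdot,\cdot\rangle_n$ in place of $\langle\cdot,\cdot\rangle$.

For bounded $\varphi$ and $\psi$, $\langle\varphi,\psi\rangle_n$ averages $q$ independent terms, each bounded by $C/h$ and of variance at most $C/h$. By Bernstein's inequality it deviates from its mean by more than $C\delta_h$ with probability at most $n^{-p}$, where $p$ is as large as we wish if $C$ is large.

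We apply this with $\varphi\in\{1,u\}$ and $\psi\in\{1,\,u,\,m(x+hu),\,S_gm(x+hu)\}$, for deterministic $g$ of order $n^{-1/9}$. By A3, $\sqrt K$ is Lipschitz. Hence these averages and their means are Lipschitz in $(h,x,g)$, with constants bounded by a power of $n$. A union bound over a grid of polynomial size makes the deviation bound uniform in $(h,x,g)$, which also covers random $g$. The same argument applied to $\sum K(u_{ij}/2)$ shows that each window $|x_{ij}-x|\le h$ contains at most $Cnh$ points.

Consequently $\mathbf G_n=\langle\mathbf U,\mathbf U^t\rangle_n$ has a uniformly bounded inverse and $|w_{ij}|\le C/(nh)$. The weights vanish outside the window and sum to one, so $\sum w_{ij}^2\asymp1/(nh)$. This gives (i). We also obtain

$$\sum w_{ij}\varphi(x_{ij})=S_h\varphi(x)+O(\delta_h)\qquad\text{for }\varphi\in\{m,\,S_gm\}. \tag{A.1}$$

Given the design, $\xi_h(x)=\sum w_{ij}(b_i+\varepsilon_{ij})$ is centered Gaussian with variance $V_*$. Also $\max|b_i+\varepsilon_{ij}|\le\log n$ with probability tending to one. The grid argument therefore gives $|\xi_h(x)|\le C\delta_h$ uniformly, and (ii) follows.

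Finally, (ii) gives $\|\hat m_g-S_gm\|_\infty\le C\delta_g$. Insert this in (2.1) and use (i), (A.1) and $S_gm=m+\Delta$ to obtain (iii). ∎

From now on we work on $E_n$, with $n$ large and $n^{1/9}g$ between the constants of A4. All $O$ and $o$ terms are then deterministic. By Lemma 1,

$$\operatorname{ISE}^{1/2}=\Big\{\int_0^1B_m(h_b(x),x)^2dx\Big\}^{1/2}+O(\epsilon_n), \tag{A.2}$$

and the same holds with $\int\operatorname{MSE}(h_b(x);x)\,dx$ in place of ISE.

Suppose that $B_*(\cdot\,;x)$ takes both signs on $[h_1,H]\subset[a_n,H]$. It then has a zero there, so $\operatorname{MSE}_*(h_b;x)\le C/(nh_1)$. By Lemma 1(i),

$$|B_*(h_b;x)|\le C(nh_1)^{-1/2}\qquad\text{and}\qquad h_b(x)\ge ch_1. \tag{A.3}$$

The same argument applies to Bias and $h_{opt}$.

For $\varphi\in C^2$, Taylor's formula gives

$$B_\varphi(h,x)=h^2\int_D\int_0^1L_{h,x}(u)\,u^2(1-v)\,\varphi''(x+vhu)\,dv\,du. \tag{A.4}$$

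As $h\to0$, $L_{h,x}\to K$ uniformly for $x\in[h,1-h]$. So $\Delta/g^2$ is bounded, and $\Delta/g^2-\mu_2m''/2\to0$ uniformly on $[g,1-g]$. It follows that $|B_\Delta|\le Cg^2$ everywhere and that

$$S_h\Delta(x)=\tfrac12\mu_2g^2S_hm''(x)+o(g^2)\qquad\text{uniformly in }x\text{ and }h\ge c. \tag{A.5}$$

Comparing $h_b$ with the candidate $h=g$ gives $|B_*(h_b;x)|\le Cg^2$. Lemma 1(iii) and (A.2) then yield, for every $m\in C^2$,

$$\operatorname{ISE}\le Cg^4. \tag{A.6}$$

**Proof of Theorem 1.** Choose $h_1<h_2$ at which $B_m(\cdot,x)$ has opposite signs. These signs persist on a compact neighborhood $J\subset(0,1)$ of $x$, and by Lemma 1 they are shared by $B_*$ and Bias. The first assertions now follow from the argument for (A.3) and the bound $V_*\ge c/n$.

Since $B_*(h_b;x)=O(n^{-1/2})$, Lemma 1(iii) and (A.5) give, uniformly on $J$,

$$B_m(h_b,x)=-B_\Delta(h_b,x)+O(\epsilon_n)=-\tfrac12\mu_2g^2B_{m''}(h_b,x)+o(g^2).$$

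Together with Lemma 1(ii), this is (3.1).

At a collapse point, after shrinking $J$, the function $|B_m|+|B_{m''}|$ is bounded away from zero on $[ch_1,H]\times J$. As $B_m(h_b,x)\to0$, we conclude that $|B_{m''}(h_b,x)|\asymp1$. The last assertion follows. ∎

### A.2. Appendix B: zero-bias bandwidths near an end point

For $z\ge0$ put $\kappa_j=\int_{-z}^1u^jK(u)\,du$, and for $k\ge2$ define

$$L_z(u)=K(u)\frac{\kappa_2-\kappa_1u}{\kappa_0\kappa_2-\kappa_1^2},\qquad \beta_k(z)=\int_{-z}^1L_z(u)(z+u)^kdu-z^k .$$

Thus $\beta_k(z)$ is the bias at $z$ of the ordinary local linear smoother on the half-line, with unit bandwidth, applied to $t^k$. For $z\ge1$ we have $L_z=K$. The definition of $S_h$ and the uniform continuity of $f$ give

$$\sup_{x\le1/2}\ \sup_{u\in D}|L_{h,x}(u)-L_{x/h}(u)|\to0\qquad\text{as }h\to0. \tag{A.7}$$

Part (ii) of the next lemma is the key to the classification. Its proof uses the classical sign-counting argument for Chebyshev systems [9].

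**Lemma 2.** *(i) The function $\beta_k$ is continuous, and it is rational on $[0,1]$. Also $\beta_k(0)<0$, and $\beta_k>0$ on $[1,\infty)$. Hence it has finitely many zeros, all in $(0,1)$.*

*(ii) If $j\ne k$, then $\beta_j$ and $\beta_k$ have no common zero.*

**Proof.** Rationality follows from A3, and positivity on $[1,\infty)$ from Jensen's inequality. For $z<1$ we have $\kappa_1>0$. So $L_z(t-z)$ is positive for $t<t_z$ and negative for $t>t_z$ on its support, where $t_z=z+\kappa_2/\kappa_1>z$. Since $L_0$ reproduces affine functions,

$$\beta_k(0)=\int_0^1L_0(u)\,(u^k-t_0^{k-1}u)\,du<0 .$$

For (ii), suppose that $\beta_j(z)=\beta_k(z)=0$ with $z\in(0,1)$. Choose a nonzero $P$ in the span of $1,t,t^j,t^k$ with $P(z)=P'(z)=P(t_z)=0$. By Descartes' rule of signs, $P$ has at most three positive zeros counted with multiplicity. It therefore changes sign on $(0,\infty)$ only at $t_z$.

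Thus $L_z(u)P(z+u)$ has constant sign on $(-z,1)$, and its integral is not zero. But the assumption on $z$ makes this integral equal to $P(z)=0$, a contradiction. ∎

The *order* at $0$ of a non-affine analytic function $\varphi$ is the smallest $k\ge2$ with $a=\varphi^{(k)}(0)/k!\ne0$.

**Lemma 3.** *Let $\varphi$ have order $k$ at $0$.*

*(i) As $h\to0$, $B_\varphi(h,zh)=h^k\{a\beta_k(z)+o(1)\}$ uniformly for bounded $z$.*

*(ii) There is $x_0>0$ such that $B_\varphi(h,x)\ne0$ whenever $0<h\le x\le x_0$.*

**Proof.** Up to an affine function, $\varphi(t)=at^k+O(t^{k+1})$. So (i) follows from (A.7).

For (ii), insert $\varphi''(x+vhu)=ak(k-1)x^{k-2}\{(1+vuh/x)^{k-2}+O(x)\}$ in (A.4). As $x\to0$ we get

$$\frac{B_\varphi(h,x)}{ak(k-1)h^2x^{k-2}}=\int_{-1}^1\int_0^1K(u)u^2(1-v)(1+vuh/x)^{k-2}\,dv\,du+o(1).$$

The integrand is nonnegative, and the region $u>0$ contributes at least $\mu_2/4$. ∎

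**Proof of Theorem 2, first assertion and part (a).** Let $m$ have order $k$ at $0$, and put $a=m^{(k)}(0)/k!$. For $x=0$ we have $D=[0,1]$, so $B_m(h,0)$ is analytic in $h$ on $[0,1]$. By Lemma 3(i) it is asymptotic to $a\beta_k(0)h^k$ as $h\to0$. This proves the assertion about $\mathcal Z$.

Fix $z_0>0$ with $\beta_k(z_0)<0$. For small $x$, Lemma 3(i) shows that $B_m(x,x)$ and $B_m(x/z_0,x)$ have opposite signs.

Suppose now that there are $x_l\downarrow0$ and $h_l\in(0,H]$ with $B_m(h_l,x_l)=B_{m''}(h_l,x_l)=0$. A positive limit point of $h_l$ would contradict the condition on $\mathcal Z$, so $h_l\to0$. By Lemma 3(ii), $x_l/h_l<1$ eventually, and we may assume that $x_l/h_l\to z$. Lemma 3(i) gives $\beta_k(z)=0$.

Put $\psi=m''-\lambda m$ with $\lambda=m^{(k+2)}(0)/m^{(k)}(0)$. Since $m$ is not exceptional, $\psi$ is not affine. Since $\psi^{(k)}(0)=0$, its order $j$ differs from $k$. But $B_\psi(h_l,x_l)=0$, so Lemma 3(i) gives $\beta_j(z)=0$. This contradicts Lemma 2(ii).

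Every small $x>0$ is therefore a collapse point. Theorem 1 gives the lower bound for ISE, and (A.6) gives the upper bound. ∎

**Proof of Proposition 1.** As $m''$ is not affine, $B_{m''}(\cdot,0)$ has finitely many zeros in $(0,H]$. Adding $\alpha x^2$ to $m$ does not change $B_{m''}$, and it adds $\alpha B_{x^2}$ to $B_m$.

Take $x=0$, drop the normalizing constant of $K$, and put $\tau=\theta h\in[0,1)$. Then

$$\langle u,u\rangle=\tfrac8{105}-\tfrac\tau{16},\quad\langle1,u^2\rangle=\tfrac8{105}-\tfrac{4\tau}{45},\quad\langle1,u\rangle=\tfrac{1-\tau}6,\quad\langle u,u^2\rangle=\tfrac1{24}-\tfrac\tau{30}.$$

Therefore

$$h^{-2}\det(\mathbf G)\,B_{x^2}(h,0)=\langle u,u\rangle\langle1,u^2\rangle-\langle1,u\rangle\langle u,u^2\rangle=-\tfrac{67}{58800}+\tfrac{73}{75600}\,\tau<0 .$$

So each zero of $B_{m''}(\cdot,0)$ excludes only one value of $\alpha$. Finally, $m''$ is not constant and $m^{(4)}\not\equiv0$, so the identity $m^{(4)}=\lambda(m''+2\alpha)$ holds for at most one $\alpha$. ∎

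### A.3. Appendix C: the boundary layer of the pilot

A non-affine exceptional function has order $2$ or $3$ at each end point, because $m''$ is a nonzero solution of $v''=\lambda v$. For $k\in\{2,3\}$ put

$$\rho_k(s)=\beta_k(s)-\tbinom k2\mu_2s^{k-2}.$$

This function vanishes for $s\ge1$, is rational on $[0,1]$, and satisfies $\rho_k(0)<0$. As $s\uparrow1$, the truncated moments of $K$ differ from the full ones by $O((1-s)^3)$, by A3. Hence $\rho_k(s)=O((1-s)^3)$.

**Lemma 4.** *Let $m$ be analytic of order $k\in\{2,3\}$ at $0$. There is a nonempty open interval $I_0\subset(0,1)$ such that, for every compact $I\subset I_0$, the following hold uniformly in $x\in gI$.*

*(i) $B_m(h_b,x)+B_\Delta(h_b,x)=o(g^3)$.*

*(ii) For each $R$ there is $c_R>0$ such that $h_b(x)\le Rg$ implies $|B_m(h_b,x)|\ge c_Rg^k$.*

**Proof.** Let

$$T_\eta\varphi(s)=\int_{-s/\eta}^1L_{s/\eta}(u)\,\varphi(s+\eta u)\,du .$$

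Lemma 3(i) gives $\Delta(gt)=g^k\{a\beta_k(t)+o(1)\}$ for bounded $t$. We use this together with (A.7) and the fact that $\beta_k-\rho_k$ is affine. Uniformly on compact subsets of $(0,\infty)\times[0,\infty)$,

$$\frac{B_m(g\eta,gs)}{ag^k}\to F(\eta,s)=\eta^k\beta_k(s/\eta),\qquad\frac{B_\Delta(g\eta,gs)}{ag^k}\to F_1(\eta,s)=T_\eta\rho_k(s)-\rho_k(s).$$

*Step 1: the bootstrap bias changes sign.* As $\eta\to0$,

$$(F+F_1)(\eta,1)=\tbinom k2\mu_2\eta^2+O(\eta^3)>0 .$$

As $\eta\to\infty$, $F(\eta,1)\to-\infty$ while $F_1$ stays bounded. By continuity there are $\eta_1<\eta_2$ and $s_0<1$ with

$$(F+F_1)(\eta_1,s)>0>(F+F_1)(\eta_2,s)\qquad\text{for }s\in[s_0,1].$$

We take $s_0$ larger than all zeros of $\beta_k$. By Lemma 1(iii), $B_*(\cdot\,;gs)$ has opposite signs at $g\eta_1$ and $g\eta_2$. Then (A.3) gives $h_b\ge cg$ and $B_*(h_b;gs)=O((ng)^{-1/2})=o(g^3)$. Another use of Lemma 1(iii) proves (i).

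*Step 2: $F$ and $F_1$ have few common zeros.* If $s\in(s_0,1)$ and $F(\eta,s)=0$, then $\eta=s/z>1$ for one of the finitely many zeros $z$ of $\beta_k$. For this $\eta$,

$$T_\eta\rho_k(s)=\frac zs\int_0^1L_z(zt/s-z)\,\rho_k(t)\,dt .$$

The argument of $L_z$ stays in $[-z,1)$, where $L_z$ is a polynomial. So the right side equals $Q_z(1/s)$ for a polynomial $Q_z$ without constant term.

Hence $F_1(s/z,s)$ agrees on $(s_0,1)$ with the rational function $Q_z(1/s)-\rho_k(s)$. That rational function is not identically zero: at $s=0$ it has either a pole or the value $-\rho_k(0)>0$. Let $I_0\subset(s_0,1)$ be an open interval avoiding its zeros, for every zero $z$ of $\beta_k$.

*Step 3: conclusion.* By Step 2, $|F|+|F_1|$ is bounded away from zero on $[c,R]\times I$. By (i), $F+F_1=o(1)$ at $(h_b/g,x/g)$ whenever $h_b\le Rg$. So $|F|$ is bounded away from zero at that point, which is (ii). ∎

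In the two remaining lower bounds we show that

$$|B_m(h_b(x),x)|\ge cg^k\qquad\text{for all }x\in gI, \tag{A.8}$$

for some compact interval $I\subset I_0$ of positive length. By (A.2) and $\epsilon_n=o(g^{7/2})$, this implies $\operatorname{ISE}\ge cg^{2k+1}$. That bound is of order $n^{-5/9}$ for $k=2$ and $n^{-7/9}$ for $k=3$.

**Proof of Theorem 2(b) and (c).** In (c) we may assume, by (a), that $m$ is exceptional. Thus $k\in\{2,3\}$ in both parts. In (b), choose $I$ so that

$$\tfrac12\mu_2S_hm''(0)\ne a\beta_2(s)\qquad\text{for all }h\in\mathcal Z,\ s\in I. \tag{A.9}$$

This is possible because $\mathcal Z$ is finite and $\beta_2$ is a nonconstant rational function on $[0,1]$. In (c) any $I$ will do.

Choose $R$ with $\beta_k(z)\le\beta_k(0)/2$ for $z\le1/R$. Lemma 4(ii) gives (A.8) when $h_b\le Rg$. Lemma 3(i) provides $h_1>0$ such that $|B_m(h,x)|\ge ch^k$ for $Rg\le h\le h_1$ and $x\le g$. This gives (A.8) when $h_b$ lies in that range.

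It remains to consider $h_b\in[h_1,H]$. Lemma 4(i) gives $B_m(h_b,x)=O(g^2)$, and hence $B_m(h_b,0)\to0$ by uniform continuity. This is impossible in (c). In (b) it forces $h_b$ to approach $\mathcal Z$. By (A.5) and Lemma 3(i),

$$g^{-2}B_\Delta(h_b,gs)=\tfrac12\mu_2S_{h_b}m''(0)-a\beta_2(s)+o(1),$$

which is bounded away from zero by (A.9). Lemma 4(i) now gives (A.8). ∎

**Proof of Theorem 3.** Let $k$ be the smaller of the orders of $m$ at the two end points. By symmetry we may assume that it is attained at $0$. Note that $k=3$ exactly when $m''(0)=m''(1)=0$.

The equation $m^{(4)}=\lambda m''$ gives

$$\tfrac12\{m(x+v)+m(x-v)\}-m(x)=m''(x)\chi(v),\qquad\chi(v)=\sum_{l\ge1}\lambda^{l-1}\frac{v^{2l}}{(2l)!}.$$

For uniform $f$ and $x\in[g,1-g]$, the kernel $L_{g,x}$ is even and does not depend on $x$. Hence $\Delta=\gamma_gm''+r$, where $\gamma_g\sim\mu_2g^2/2$ is a constant and $r$ vanishes on $[g,1-g]$. Lemma 3(i), applied at both ends, gives

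$$\|r\|_\infty\le Cg^k,\qquad r(gs)=g^k\{a\rho_k(s)+o(1)\}\quad\text{for }s\in[0,1].$$

Since $B_{m''}=\lambda B_m$, we have

$$B_m+B_\Delta=(1+\lambda\gamma_g)B_m+B_r,\qquad|S_hr|\le Cg^{k+1}/h. \tag{A.10}$$

For the lower bound, choose $I\subset I_0$ on which $\rho_k$ does not vanish. If $R$ is large, then $|B_r(h,x)|\ge cg^k$ for $h\ge Rg$ and $x\in gI$. So (A.10) and Lemma 4(i) give (A.8) when $h_b\ge Rg$. Lemma 4(ii) covers the other case.

For the upper bound, let $d(x)=\min(x,1-x)$. If $d(x)\ge2g$, then $r(x)=0$, and $S_hr(x)=0$ unless $h\ge d(x)/2$. Therefore

$$\sup_h|B_r(h,x)|\le M(x):=Cg^k\min\{1,g/d(x)\},\qquad\int_0^1M^2\le Cg^{2k+1}.$$

Compare $h_b$ with the candidate $h=n^{-1/5}$. Lemma 1, (A.4) and (A.10) give $|B_*(h_b;x)|\le C\epsilon_n+M(x)$. Using Lemma 1(iii) and (A.10) once more, we get $|B_m(h_b,x)|\le C\{\epsilon_n+M(x)\}$. Now (A.2) gives $\operatorname{ISE}\le Cg^{2k+1}$. ∎

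### A.4. Appendix D: the local cubic pilot

**Proof of Proposition 2.** Let $\tilde m$ denote the new pilot. The proof of Lemma 1(ii) applies with $\mathbf U=(1,u,u^2,u^3)^t$, and the corresponding population smoother reproduces cubics. With probability tending to one, therefore, $\|\tilde m-m\|_\infty\le C(g^4+\delta_g)\le C\delta_g$.

Lemma 1(i) gives $|B_*-\operatorname{Bias}|\le C\delta_g$ for all $(h,x)$. By the triangle inequality in $\mathbb R^2$, $|\operatorname{MSE}_*^{1/2}-\operatorname{MSE}^{1/2}|\le C\delta_g$. Applying this at $h_b$ and at $h_{opt}$ proves the first assertion.

The weights reproduce affine functions and vanish outside the window, so $|\operatorname{Bias}(h;x)|\le Ch^2$. Comparison with $h=n^{-1/5}$, together with $\delta_g=o(n^{-2/5})$, gives $\operatorname{MSE}(h_b(x);x)\le Cn^{-4/5}$ for all $x$. This bounds the bias part of ISE, and it shows that $h_b(x)\ge h_1:=cn^{-1/5}$.

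For the noise, note that the weights are Lipschitz in $h$. On the design event of Lemma 1 we have $\|\partial_h\mathbf G_n\|\le C/h$, and so $|\partial_hw_{ij}|\le C/(nh^2)$ within the window. Thus $\sum(\partial_hw_{ij})^2\le C/(nh^3)$. Write $\xi_h=\xi_1-\int_h^1\partial_t\xi_t\,dt$. Minkowski's inequality, conditionally on the design, gives

$$\Big\{E\sup_{h\ge h_1}\xi_h(x)^2\Big\}^{1/2}\le Cn^{-1/2}+C\int_{h_1}^1(nh^3)^{-1/2}dh\le Cn^{-2/5}.$$

Integrating the square over $x$ and applying Markov's inequality completes the proof. ∎
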